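# THE IMPERFECTION RATIO OF BIDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract** A closed bidirected graph is known to be perfect exactly when its underlying graph is. We ask whether this equivalence survives when "perfect" is replaced by "nearly perfect". We measure the imperfection of a closed bidirected graph by the integrality gap of its biclique relaxation, for nonnegative weights on the variables and their complements. This gap never exceeds the imperfection ratio of the underlying graph. The converse fails: among closed bidirected graphs with at most $n$ vertices and gap at most $1+\eta$, the largest imperfection ratio of an underlying graph is $\Theta(\log n)$, for every fixed $\eta>0$. When bicliques have at most $\kappa$ vertices, the worst quotient of the two parameters is $(1+o(1))\ln\kappa$. For the same weights, we also reduce the generalized stable set problem to the maximum weighted stable set problem on the underlying graph itself, losing a factor $O(\log n)$.

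## 1 Introduction

In a *bidirected graph* $G=(V,E)$, each end of each edge carries a sign. Such a graph encodes a system with one variable for each vertex and one inequality for each edge $ij$:

$$
\begin{array}{rl}
x_i+x_j\le 1 & \text{for signs } (+,+),\\
x_i+x_j\ge 1 & \text{for signs } (-,-),\\
x_i\le x_j & \text{for signs } (+,-).
\end{array}
$$

The *generalized stable set problem* is to maximize a linear function over the 0–1 solutions. Following Johnson and Padberg [8], one may assume that $G$ is *closed*, that is, simple and transitive. The convex hull $P_I(G)$ of the 0–1 solutions then has a natural relaxation $Q(G)$, given by the biclique inequalities, and $G$ is *perfect* if $P_I(G)=Q(G)$. Forgetting the signs gives the *underlying graph* $\underline G$.

Ikebe and Tamura [7] and Sewell [14] proved that a closed $G$ is perfect if and only if $\underline G$ is, settling a conjecture from [8]; see also Guenin [6]. Tamura [16] solved the generalized stable set problem for perfect $G$ in polynomial time, by an edge elimination which preserves perfectness. A semidefinite approach to the perfect case [3] and algorithms for claw-free and triangulated underlying graphs [11, 12] followed.

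These results concern particular classes. For arbitrary closed $G$, one may ask whether $G$ and $\underline G$ are *equally far* from being perfect. For an undirected graph this distance is measured by the imperfection ratio of Gerke and McDiarmid [5], which is the integrality gap of the clique relaxation. To extend it, write the objective as

$$
w(x)=\sum_{v\in V}\bigl(w_vx_v+w_{\bar v}(1-x_v)\bigr),\qquad w_v,w_{\bar v}\ge 0. \tag{1.1}
$$

Every linear function has this form up to an additive constant. In the facility location problem of [16], for instance, one counts the profits earned and the costs saved. We define $\operatorname{imp}(G)$ as the least $\rho$ such that

$$
\max_{x\in Q(G)}w(x)\le\rho\max_{x\in P_I(G)}w(x)
$$

for all objectives (1.1). Thus $\operatorname{imp}(G)=1$ exactly when $G$ is perfect.

Some normalization such as (1.1) is needed. Take a 5-cycle of $(+,+)$-edges and add the constraints $x_i\le x_r$ for $i=1,\dots,5$. Then $x_1+\dots+x_5-2x_r$ has maximum $0$ on $P_I(G)$, but takes the value $1/2$ on $Q(G)$.

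Our aim is to compare $\operatorname{imp}(G)$ with $\operatorname{imp}(\underline G)$. If $G$ is closed and its bicliques have at most $\kappa\ge2$ vertices, we prove

$$
\operatorname{imp}(G)\ \le\ \operatorname{imp}(\underline G)\ \le\ \Bigl(1+\frac13+\frac14+\dots+\frac1\kappa\Bigr)\operatorname{imp}(G). \tag{1.2}
$$

Hence signs never enlarge the integrality gap. The factor on the right is asymptotically best possible, including its leading constant.

The perfectness theorem suggests that $\operatorname{imp}(\underline G)$ should at least tend to $1$ with $\operatorname{imp}(G)$. It does not. For all $m\ge2$ and $k\ge1$ we construct a closed bidirected graph $G_k$ with

$$
\operatorname{imp}(G_k)=1+\frac1{2m},\qquad \operatorname{imp}(\underline{G_k})=1+\frac k{2m}. \tag{1.3}
$$

The closest quantitative results we know concern graphs defined by chords or polygons in a circle. Kostochka [9] and Davies [2] constructed circle graphs whose chromatic number exceeds their clique number by a logarithmic factor. Logarithmic bounds for clique covers appear in [9, 10]. The right half of (1.2) is in the spirit of these bounds, and our proof of its sharpness starts from a weighted form of those constructions. The underlying graphs of closed bidirected graphs without $(-,-)$-edges also occur as the mixed graphs of Gavril [4].

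Section 2 fixes the notation. Section 3 proves (1.2) and its sharpness, and Section 4 proves (1.3). Section 5 shows that a $\gamma$-approximation for the maximum weighted stable set problem on $\underline G$ gives a $(2+\gamma\ln|V|)$-approximation for the objectives (1.1) on a closed $G$.

## 2 Preliminaries

Let $F$ be an undirected graph and $c$ a nonnegative vector on its vertices. We write $c(U)=\sum_{u\in U}c_u$. The largest weights of a stable set and of a clique are denoted by $\alpha(F,c)$ and $\omega(F,c)$. When $F$ is understood, $\omega(U,c)$ refers to the subgraph induced by $U$, and $\omega(\emptyset,c)=0$. Two vertex sets are *completely joined* if they are disjoint and all edges between them are present.

The *imperfection ratio* $\operatorname{imp}(F)$ is the least $\rho$ such that

$$
c\cdot y\le\rho\,\alpha(F,c)\,\omega(F,y)\qquad\text{for all } c,y\ge0. \tag{2.1}
$$

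This is equivalent to the definition in [5]. The ratio is at least $1$, with equality exactly for perfect graphs [1], and it does not increase on passing to an induced subgraph. It suffices to check (2.1) for the coordinatewise maximal points of

$$
\operatorname{QSTAB}(F)=\{y\ge0\mid\omega(F,y)\le1\}.
$$

At such a point, every vertex lies in a clique of weight $1$.

Each vertex $v$ of a bidirected graph $G$ has two *literals* $v$ and $\bar v$. We put $\bar{\bar v}=v$ and $x_{\bar v}=1-x_v$, and write $[p]$ for the vertex of a literal $p$. Read a plus end at $v$ as the literal $v$ and a minus end as $\bar v$. Every edge then expresses an inequality $x_p+x_q\le1$.

The *literal graph* $L(G)$ has the literals as vertices. Its edges are these pairs $pq$ together with all pairs $v\bar v$, and we write $p\sim q$ for adjacency. A loopless $G$ without parallel edges is *closed* if it satisfies

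(C) whenever $p\sim\ell$ and $\bar\ell\sim q$ with $[p],[q]\ne[\ell]$, we have $[p]\ne[q]$ and $p\sim q$.

From now on $G$ is closed. Contracting all edges $v\bar v$ of $L(G)$ gives $\underline G$.

Each pair $\{v,\bar v\}$ is a maximal clique of $L(G)$. The other cliques are the *bicliques* of $G$, and

$$
Q(G)=\{x\in\mathbf R^V\mid x(K)\le1\text{ for every biclique }K\}.
$$

In [16] only the strong bicliques are listed, the remaining inequalities being redundant.

**Proposition 2.1.** *For every closed $G$, $\operatorname{imp}(G)=\operatorname{imp}(L(G))$.*

**Proof.** A maximal stable set of $L(G)$ avoiding both $v$ and $\bar v$ would contain a neighbor of each, contrary to (C). Hence the maximal stable sets are the sets of true literals of the 0–1 solutions.

Every point of $Q(G)$, read on the literals, lies in $\operatorname{QSTAB}(L(G))$. Conversely, let $y$ be a maximal point of the latter, and suppose that $y_v+y_{\bar v}<1$. Choose cliques $K\ni v$ and $K'\ni\bar v$ of weight $1$. Neither is $\{v,\bar v\}$. By (C), $K\setminus\{v\}$ and $K'\setminus\{\bar v\}$ are completely joined. Their union is a clique of weight $2-y_v-y_{\bar v}>1$, a contradiction. So $y$ comes from a point of $Q(G)$.

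For nonnegative weights, therefore, $G$ and $L(G)$ have the same integer optimum and the same fractional optimum. ∎

We call $G$ *pure* if it has no $(-,-)$-edge. In that case $G^+$ denotes the undirected graph on $V$ formed by the $(+,+)$-edges, and $u\to v$ denotes the edge expressing $x_u\le x_v$. For pure graphs, (C) reads as follows.

(P) If $u\to v$ and an edge $vt$ has a plus sign at $v$, then there is an edge $ut$ with a plus sign at $u$ and the same sign at $t$.

**Proposition 2.2.** *If $G$ is pure and closed, then $\operatorname{imp}(G)\le\operatorname{imp}(G^+)+1$.*

**Proof.** In $L(G)$, the literals $v$ induce $G^+$ and the literals $\bar v$ form a stable set. Apply (2.1) to these two subgraphs and add. ∎

*Reflection* at $v$ reverses all signs at $v$. It merely exchanges the names of $v$ and $\bar v$, and leaves $\underline G$ unchanged.

**Lemma 2.3 ([16, Lemma 2.7]):** *Every closed bidirected graph can be made pure by reflections, in polynomial time.*

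## 3 An edge contraction for bidirected graphs

We first pass from $L(G)$ to $\underline G$ one contraction at a time. Call an edge $pq$ of an undirected graph $F$ *transitive* if the sets

$$
S=N_F(p)\setminus\{q\},\qquad T=N_F(q)\setminus\{p\}
$$

are completely joined.

**Lemma 3.1.** *If $pq$ is a transitive edge of $F$, then $\operatorname{imp}(F)\le\operatorname{imp}(F/pq)$.*

**Proof.** Put $F'=F/pq$ and $R=V(F)\setminus\{p,q\}$, and let $v$ be the new vertex of $F'$. Take $x\in\operatorname{QSTAB}(F)$ and $w\ge0$. By symmetry, assume $d=w_p-w_q\ge0$. Let $a=\omega(S,x)$ and $b=\omega(T,x)$, and choose a clique $K\subseteq T$ with $x(K)=b$. Since $S$ and $T$ are completely joined, $a+b\le1$.

Define $y$ on $F'$ by $y=x$ on $R$ and $y_v=1-a-b$. The neighborhood of $v$ is $S\cup T$, so $y\in\operatorname{QSTAB}(F')$. Define $c$ by

$$
c_v=d,\qquad c_u=w_u+d\quad(u\in K),\qquad c_u=w_u\quad(u\in R\setminus K).
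$$

Then $c\cdot y=\sum_{u\in R}w_ux_u+d(1-a)$. From $x_p+x_q\le1$ and $x_p\le1-a$ we get $w_px_p+w_qx_q\le w_q+d(1-a)$. Hence

$$
w\cdot x\le w_q+c\cdot y. \tag{3.1}
$$

Let $I$ be a stable set of $F'$. If $I$ meets the clique $K\cup\{v\}$, then it does so once and avoids $S$. In this case $(I\cap R)\cup\{p\}$ is stable in $F$ and has $w$-weight $c(I)+w_q$. Otherwise $I\subseteq R$ and $c(I)=w(I)$. As $I$ avoids $S$ or $T$, we can add $p$ or $q$ to it, gaining at least $w_q$. Therefore

$$
\alpha(F,w)\ge w_q+\alpha(F',c).
$$

With $\rho=\operatorname{imp}(F')\ge1$, inequality (3.1) now gives $w\cdot x\le w_q+\rho\,\alpha(F',c)\le\rho\,\alpha(F,w)$. ∎

The value $1-a-b$ is the length of the interval in which Tamura [16, Lemma 3.6] lets a coordinate vary. Using a slack as a new coordinate also recalls Stanley's transfer map for posets [15].

**Theorem 3.2.** *For every closed bidirected graph $G$, $\operatorname{imp}(G)\le\operatorname{imp}(\underline G)$.*

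**Proof.** Contract the edges $v\bar v$ of $L(G)$ successively. By (C), a neighbor $p\ne\bar v$ of $v$ and a neighbor $q\ne v$ of $\bar v$ are adjacent and belong to different vertices of $G$. Their images therefore remain distinct and adjacent, so $v\bar v$ is transitive when its turn comes. Apply Lemma 3.1 and Proposition 2.1. ∎

Every upper bound on the imperfection ratio of a class of graphs thus extends to its closed bidirections. For example, line graphs have imperfection ratio at most $5/4$ [5], so $\operatorname{imp}(G)\le5/4$ whenever $\underline G$ is a line graph. If all signs are plus, then $\underline G$ is an induced subgraph of $L(G)$ and equality holds in Theorem 3.2. Our definition therefore agrees with that of [5] on undirected graphs.

We turn to the opposite inequality. For a literal $p$, let $B(p)$ be the set of vertices other than $[p]$ which have a literal adjacent to $\bar p$. These are the vertices with a literal that implies $p$. Put $D(p)=B(p)\cup\{[p]\}$.

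**Proposition 3.3.** *Let $G$ be closed, and let $p,q$ be literals.*

(a) *In $\underline G$, the sets $B(p)$ and $B(\bar p)$ are completely joined, and their union is the neighborhood of $[p]$.*

(b) *If $p\sim q$ and $[p]\ne[q]$, then $D(p)\subseteq B(\bar q)$. In particular, $D(p)$ and $D(q)$ are completely joined in $\underline G$.*

**Proof.** Part (a) is immediate from (C). For (b), $p\sim q$ gives $[p]\in B(\bar q)$. A vertex $u\in B(p)$ has a literal $s\sim\bar p$. By (C), $u\ne[q]$ and $s\sim q$, so $u\in B(\bar q)$. Finally, $B(\bar q)$ and $D(q)$ are completely joined by (a). ∎

For $\kappa\ge2$, put $h_\kappa=1+\sum_{j=3}^{\kappa}1/j$.

**Theorem 3.4.** *If $G$ is closed and every biclique has at most $\kappa\ge2$ vertices, then $\operatorname{imp}(\underline G)\le h_\kappa\operatorname{imp}(G)$.*

**Proof.** Let $c\ge0$, and let $y$ be a maximal point of $\operatorname{QSTAB}(\underline G)$. For each literal $p$, put

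$$
w_p=c_{[p]},\qquad a(p)=\omega(B(p),y),\qquad b(p)=\omega(D(p),y)=a(p)+y_{[p]},
$$

where cliques are taken in $\underline G$. Every vertex lies in a clique of weight $1$, so Proposition 3.3(a) gives

$$
b(p)+a(\bar p)=1. \tag{3.2}
$$

For $0<\theta<1/2$, consider the set of literals

$$
U_\theta=\{p\mid a(p)<\theta<b(p)\}.
$$

By (3.2), the intervals $(a(v),b(v))$ and $(a(\bar v),b(\bar v))$ lie in $[0,1]$ and are mirror images about $1/2$. Their parts below $1/2$ have total length $y_v$. Hence

$$
c\cdot y=\int_0^{1/2}w(U_\theta)\,d\theta. \tag{3.3}
$$

We first bound the cliques of $L(G)[U_\theta]$. If $K\subseteq U_\theta$ is a biclique, the sets $D(p)$ for $p\in K$ are pairwise completely joined. Thus $\theta|K|\le\sum_{p\in K}b(p)\le1$. A clique $\{v,\bar v\}$ also has at most $1/\theta$ members. So every clique in $U_\theta$ has size at most $\min\{\kappa,\lfloor1/\theta\rfloor\}$.

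Next we bound the stable sets. Suppose that $p,q\in U_\theta$ and that $[p],[q]$ are adjacent in $\underline G$. We use Proposition 3.3(b) to identify the corresponding edge of $L(G)$.

- If $p\sim\bar q$, then $\theta<b(p)\le a(q)<\theta$, which is impossible. The case $\bar p\sim q$ is symmetric.
- If $\bar p\sim\bar q$, then $1-a(p)=b(\bar p)\le a(q)$. This contradicts $a(p)+a(q)<2\theta<1$.

Therefore $p\sim q$. Consequently, $p\mapsto[p]$ maps each stable subset of $U_\theta$ injectively onto a stable set of $\underline G$. Such a subset has $w$-weight at most $\alpha(\underline G,c)$.

Apply (2.1) to $L(G)[U_\theta]$, with the vector $w$ and the all-ones vector. By Proposition 2.1,

$$
w(U_\theta)\le\operatorname{imp}(G)\,\alpha(\underline G,c)\,\min\{\kappa,\lfloor1/\theta\rfloor\}.
$$

The integral of the last factor over $(0,1/2)$ is $\sum_{j=1}^\kappa\min\{1/2,1/j\}=h_\kappa$. The assertion follows from (3.3). ∎

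In particular, the two ratios are equal when $G$ has no biclique with three vertices. For large $\kappa$, the factor $h_\kappa$ is asymptotically exact.

**Theorem 3.5.** *Let $R(\kappa)$ be the supremum of $\operatorname{imp}(\underline G)/\operatorname{imp}(G)$ over closed bidirected graphs whose bicliques have at most $\kappa$ vertices. Then $R(\kappa)=(1+o(1))\ln\kappa$ as $\kappa\to\infty$.*

**Proof.** Theorem 3.4 gives the upper bound. For the lower bound we begin with harmonically weighted intervals, as in the constructions of [9, 2].

Let $J_N$ have as vertices the intervals of $\{1,\dots,N\}$ with at least two points. Join disjoint intervals by a $(+,+)$-edge, and put $u\to v$ when $u\subsetneq v$. Condition (P) holds. The graph $J_N^+$ is the complement of an interval graph, so it is perfect.

A clique of $\underline{J_N}$ is a laminar family of sets of size at least two, and hence has at most $N-1$ members.

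A stable set $I$ consists of pairwise nonnested intervals through a common point $t$. Their left ends are distinct, and so are their right ends. Fix $u=[i,j]\in I$. Any other member has its left end in $(i,t]$ or its right end in $[t,j)$. Hence $|I|\le j-i+1=|u|$. The weights $c_u=1/|u|$ therefore satisfy $\alpha(\underline{J_N},c)\le1$, and

$$
\operatorname{imp}(\underline{J_N})\ge\frac1{N-1}\sum_{s=2}^N\frac{N-s+1}s\ge\ln N-2. \tag{3.4}
$$

Proposition 2.2 gives $\operatorname{imp}(J_N)\le2$. We remove the resulting factor $2$ by substitution. Fix an undirected graph $F$ and put $\beta=\operatorname{imp}(F)$. Replace each vertex of $F$ by a copy of $J_N$, and put all $(+,+)$-edges between copies that replace adjacent vertices. The resulting pure graph $G$ satisfies (P).

For products of a weight vector on $F$ and one on $J_N$, the three quantities $c\cdot y$, $\alpha$ and $\omega$ in (2.1) are multiplicative. Hence

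$$
\operatorname{imp}(\underline G)\ge\beta(\ln N-2).
$$

Now take any $c,y\ge0$ on $G^+$. Let $c'_i$ be the largest $c$-weight of a stable set in the $i$th copy of $J_N^+$, and $y'_i$ the largest $y$-weight of a clique there. Since the copies are perfect,

$$
c\cdot y\le c'\cdot y'\le\beta\,\alpha(F,c')\,\omega(F,y')=\beta\,\alpha(G^+,c)\,\omega(G^+,y).
$$

By Proposition 2.2, $\operatorname{imp}(G)\le\beta+1$.

The bicliques of $G$ have fewer than $N|V(F)|$ vertices. Taking $N=\lfloor\kappa/|V(F)|\rfloor$ gives $\liminf R(\kappa)/\ln\kappa\ge\beta/(\beta+1)$. By (3.4), $F$ can be chosen with $\beta$ arbitrarily large. ∎

## 4 Nearly perfect bidirected graphs

The preceding examples say nothing about what happens when $\operatorname{imp}(G)$ is close to $1$. We now nest odd antiholes so that their imperfections add up in $\underline G$, but not in $G$.

Fix $m\ge2$ and put $\varepsilon=1/(2m)$. Let $G_0$ be a single vertex. For $k\ge1$, form $G_k$ from disjoint copies $X_1,\dots,X_{2m}$ of $G_{k-1}$ and a new vertex $r$ as follows:

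- put all $(+,+)$-edges between $X_i$ and $X_j$ whenever $|i-j|\ge2$;
- put $u\to r$ for every vertex $u$ of $X_2,\dots,X_{2m-1}$.

The vertex $r$ has no plus end in $G_k$, and each vertex outside $X_j$ is joined in the same way to all vertices of $X_j$. So (P) follows by induction, and $G_k$ is pure and closed.

Let $A$ be the complement of the cycle $0,1,\dots,2m$. The graph $\underline{G_k}$ arises from $A$ by substituting $r$ for $0$ and $\underline{X_j}$ for $j$. We use the standard description of the stable set polytope of an odd antihole.

**Proposition 4.1 (see [13]):** *The stable set polytope of $A$ is given by nonnegativity, the clique inequalities, and $\sum_{j=0}^{2m}x_j\le2$.*

Averaging the $2m+1$ maximum cliques shows that $\sum_j y_j\le(2m+1)/m$ on $\operatorname{QSTAB}(A)$, with equality at the constant vector $1/m$. Hence $\operatorname{imp}(A)=1+\varepsilon$. The graph $A-0$ is the complement of a path and is perfect.

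**Lemma 4.2.** *For all $k\ge0$, $\operatorname{imp}(\underline{G_k})=1+k\varepsilon$.*

**Proof.** Put $c^0=y^0=1$. For $k\ge1$, let $c^k$ be $1/2$ at $r$ and $c^{k-1}/2$ on each copy. Let $y^k$ be $1/m$ at $r$ and $y^{k-1}/m$ on each copy. A stable set meets at most two of the $2m+1$ parts, and a clique meets at most $m$. By induction, $\alpha(\underline{G_k},c^k)\le1$ and $\omega(\underline{G_k},y^k)\le1$. Also

$$
c^k\cdot y^k=c^{k-1}\cdot y^{k-1}+\varepsilon,
$$

which proves the lower bound.

For the upper bound, let $\alpha(\underline{G_k},c)=\omega(\underline{G_k},y)=1$. Put $c'_0=c_r$ and $y'_0=y_r$, and for $j\ge1$ put $c'_j=\alpha(\underline{X_j},c)$ and $y'_j=\omega(\underline{X_j},y)$. Then $\alpha(A,c')=\omega(A,y')=1$. By induction, and by (2.1) for $A$ and $A-0$,

$$
c\cdot y\le\sum_{j=0}^{2m}c'_jy'_j+(k-1)\varepsilon\sum_{j=1}^{2m}c'_jy'_j\le(1+\varepsilon)+(k-1)\varepsilon.\qquad∎
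$$

To bound $\operatorname{imp}(G_k)$, we shall cover each point of $Q(G_k)$ by a measure on the 0–1 solutions. For $d=(d_1,\dots,d_{2m})\ge0$, let $s(d)$ be the largest weight of a subset of $\{1,\dots,2m\}$ with no two consecutive members. Define $t(d)$ in the same way for subsets of $\{2,\dots,2m-1\}$.

**Proposition 4.3.** *For every $d\ge0$ the following hold.*

(a) $\sum_jd_j\le2s(d)$ *and* $d_{\max}+(m-1)d_{\min}\le s(d)$.

(b) $\sum_jd_j\le s(d)+t(d)+d_{\min}$.

(c) *Suppose that $t(d)\le M'\le M$, $s(d)\le M$ and $\sum_jd_j\le M+M'$. Then there is a measure of total mass $M$ on the stable sets of $A$ such that the sets containing $0$ have mass $M-M'$, and those containing $j\ge1$ have mass $d_j$.*

**Proof.** For (a), consider the odd indices and the even indices.

For (b), delete an index of least weight. Color each remaining run alternately red and blue, so that $1$ and $2m$ are red if they remain. The red indices weigh at most $s(d)$ and the blue ones at most $t(d)$.

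For (c), the case $M=0$ is trivial. Otherwise the vector $(M-M',d_1,\dots,d_{2m})/M$ satisfies the inequalities of Proposition 4.1. ∎

Put

$$
\varphi(\sigma)=\sigma+\max\{0,\ \sigma/m-\varepsilon\}.
$$

Thus $\varphi(\sigma)=\sigma$ for $\sigma\le1/2$, and $\varphi(1)=1+\varepsilon$. For a measure $\mu$ on 0–1 solutions, let $\mu(p)$ be the mass of the solutions in which the literal $p$ is true.

The next lemma allows each vertex to be overcovered by the same absolute amount $\varepsilon$, however deep it lies. With this allowance, a copy whose cliques weigh at most $1/2$ needs no extra mass. This is what prevents the losses from accumulating.

**Lemma 4.4.** *Let $x\in Q(G_k)$ and $\sigma=\omega(G_k^+,x)$. There is a measure $\mu$ of total mass $\varphi(\sigma)$ on the 0–1 solutions of $G_k$ such that*

$$
x_u\le\mu(u)\le x_u+\varepsilon\qquad\text{for every vertex }u.
$$

**Proof.** For $k=0$, give mass $\sigma$ to the solution $1$ and the rest to the solution $0$.

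Let $k\ge1$ and $d_j=\omega(X_j^+,x)$. The literal $\bar r$ extends every clique of $G_k^+$ within $X_2,\dots,X_{2m-1}$ to a biclique. Hence

$$
\sigma=\max\{s(d),x_r\}\le1,\qquad t(d)\le x_r. \tag{4.1}
$$

The restriction of $x$ to $X_j$ lies in $Q(X_j)$. By induction it has a measure $\mu_j$ as in the statement, of total mass $d'_j=\varphi(d_j)$.

Put $\delta=\varphi(d_{\max})-d_{\max}$, so that $0\le d'_j-d_j\le\delta\le\varepsilon$. We have $d'_j>d_j$ only if $d_j>1/2$. Since $s(d)\le1$, any two such indices are consecutive. Therefore

$$
s(d')\le s(d)+\delta,\qquad t(d')\le t(d)+\delta,\qquad \sum_jd'_j\le\sum_jd_j+2\delta. \tag{4.2}
$$

We verify the hypotheses of Proposition 4.3(c) for $d'$, with

$$
M=\varphi(\sigma),\qquad M'=\min\{M,\ x_r+\varepsilon\}.
$$

As $\sigma\ge d_{\max}$, we have $M\ge\sigma+\delta\ge s(d')\ge t(d')$. By (4.1) and (4.2), also $x_r+\varepsilon\ge t(d')$. Thus $t(d')\le M'$.

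It remains to show that $\sum_jd'_j\le M+M'$. If $M'=M$, this follows from Proposition 4.3(a). Otherwise

$$
M+M'\ge\sigma+\frac\sigma m+x_r\ge s(d)+t(d)+\frac{s(d)}m.
$$

By (4.2) and Proposition 4.3(b), it is then enough to prove

$$
m(d_{\min}+2\delta)\le s(d). \tag{4.3}
$$

If $\delta=0$, this follows from Proposition 4.3(a). If $\delta>0$, then $2m\delta=2d_{\max}-1$. Since $m\ge2$, the same proposition gives $d_{\max}+d_{\min}\le s(d)\le1$, and so

$$
m\,d_{\min}+2d_{\max}-1\le d_{\max}+(m-1)d_{\min}\le s(d).
$$

This proves (4.3).

Take the measure on stable sets $I$ of $A$ supplied by Proposition 4.3(c). Turn each $I$ of positive mass into a random 0–1 vector as follows:

- give $r$ the value $0$ if $0\in I$, and the value $1$ otherwise;
- on $X_j$, draw a solution from $\mu_j/d'_j$ if $j\in I$, and use the zero vector otherwise.

The $(+,+)$-edges between copies are satisfied because $I$ is stable. If $I$ contains an index in $\{2,\dots,2m-1\}$, then $0\notin I$, so the edges $u\to r$ are satisfied too. We obtain a measure $\mu$ of total mass $M$ on solutions of $G_k$.

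For $u$ in $X_j$ we have $\mu(u)=\mu_j(u)$. Finally, $\mu(r)=M'$, which lies between $x_r$ and $x_r+\varepsilon$ because $M\ge\sigma\ge x_r$. ∎

We can now answer the question of the introduction for nearly perfect graphs.

**Theorem 4.5.** *For all $m\ge2$ and $k\ge1$, the closed bidirected graph $G_k$ has fewer than $2(2m)^k$ vertices and satisfies*

$$
\operatorname{imp}(G_k)=1+\frac1{2m},\qquad\operatorname{imp}(\underline{G_k})=1+\frac k{2m}.
$$

*Consequently, for every fixed $\eta>0$, the maximum of $\operatorname{imp}(\underline G)$ over closed $G$ with at most $n$ vertices and $\operatorname{imp}(G)\le1+\eta$ is $\Theta(\log n)$. The implied constants depend on $\eta$.*

**Proof.** The number of vertices is $\sum_{i=0}^k(2m)^i$, and Lemma 4.2 gives $\operatorname{imp}(\underline{G_k})$.

In $L(G_k)$, the literal $\bar r$ and one positive literal from each $X_j$ induce $A$. Hence $\operatorname{imp}(G_k)\ge1+\varepsilon$.

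Let $x\in Q(G_k)$ and take $\mu$ from Lemma 4.4. Its total mass is at most $\varphi(1)=1+\varepsilon$. Add mass to the zero solution until the total is exactly $1+\varepsilon$. Then, for every vertex $u$,

$$
\mu(u)\ge x_u,\qquad\mu(\bar u)=1+\varepsilon-\mu(u)\ge1-x_u.
$$

For every objective (1.1), it follows that

$$
w(x)\le\sum_pw_p\,\mu(p)\le(1+\varepsilon)\max_{z\in P_I(G_k)}w(z).
$$

Thus $\operatorname{imp}(G_k)=1+\varepsilon$.

For the last assertion, the lower bound follows by fixing $m$ with $1/(2m)\le\eta$ and taking the largest $k$ with $2(2m)^k\le n$. The upper bound is Theorem 3.4 with $\kappa=n$. ∎

For example, when $m=2$ the graph $G_2$ has $21$ vertices and imperfection ratio $5/4$, while its underlying graph has ratio $3/2$. Each further level adds $1/4$ to the second ratio and nothing to the first.

Theorem 4.5 determines the growth in $n$ for fixed $\eta$, but not the dependence on $\eta$. We do not know whether $\operatorname{imp}(\underline G)-1=O\bigl((\operatorname{imp}(G)-1)\log n\bigr)$ holds for all closed $G$.

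## 5 An approximate reduction of the generalized stable set problem

The reductions in [14, 16] are exact, but the undirected graph they produce need not be an induced subgraph of $\underline G$. An algorithm for a class containing $\underline G$ may therefore not apply to it. In this section we accept a logarithmic loss and use only $\underline G$ itself.

Let $G$ be closed with $n$ vertices, and let the weights in (1.1) be nonnegative integers. By Lemma 2.3 we may assume that $G$ is pure. Write $u\preceq v$ if $u=v$ or $u\to v$. By (P), this is a partial order. We identify a 0–1 solution with its set of vertices of value $1$. For a vertex set $U$, $w(U)$ means $\sum_{u\in U}w_u$, and the *value* of a solution means the full objective (1.1).

For a stable set $I$ of $\underline G$, put

$$
I^\uparrow=\{v\mid u\preceq v\text{ for some }u\in I\}.
$$

This is a solution. Indeed, it is closed under $\to$, and by (P) a $(+,+)$-edge within $I^\uparrow$ would force an edge or a loop within $I$.

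We generate weight vectors greedily. Start with $g=(w_v)_{v\in V}$, and repeat the following steps for $i=1,2,\dots$ while $g\ne0$.

**Step 1.** Let $U_i=\{v\mid g_v>0\}$, and let $W_i$ be the set of its $\preceq$-minimal elements. Assign each $v\in U_i$ to some $u\in W_i$ with $u\preceq v$.

**Step 2.** For $u\in W_i$, let $c^i_u$ be the sum of the original weights $w_v$ of the vertices assigned to $u$. Put $c^i_u=0$ for $u\notin W_i$.

**Step 3.** Let $\lambda_i=\min_{u\in W_i}g_u/c^i_u$, and replace $g$ by $g-\lambda_ic^i$.

Each round keeps $g$ nonnegative and shrinks its support, so there are at most $n$ rounds. In each round a common denominator of $g$ is multiplied by an integer at most $w(V)$. The procedure therefore takes polynomial time.

**Lemma 5.1.** *There are numbers $\lambda'_i\ge0$ and a vector $g'\ge0$ such that*

$$
(w_v)_{v\in V}=\sum_i\lambda'_ic^i+g',\qquad\sum_i\lambda'_i\le\ln n,\qquad g'(V)\le\frac{w(V)}n.
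$$

**Proof.** If $\sum_i\lambda_i\le\ln n$, take $\lambda'=\lambda$ and $g'=0$. Otherwise, stop the procedure when the step lengths sum to $\ln n$, shortening the last step as necessary. At the start of round $i$ we have $c^i(V)=w(U_i)\ge g(V)$. A step of length $\lambda$ thus multiplies $g(V)$ by at most $1-\lambda\le e^{-\lambda}$. The remaining vector has total weight at most $w(V)/n$. ∎

**Theorem 5.2.** *Let $G$ be a closed bidirected graph with $n$ vertices, and let an objective (1.1) with nonnegative integer weights be given. In polynomial time, with at most $n$ calls to a $\gamma$-approximation algorithm for the maximum weighted stable set problem on $\underline G$, one can find a 0–1 solution whose value is at least $1/(2+\gamma\ln n)$ times the optimum.*

**Proof.** For each $i$, obtain a stable set $I_i$ with $c^i(I_i)\ge\alpha(\underline G,c^i)/\gamma$. Return the best of the solutions $\emptyset$, $\{v\}^\uparrow$ for $v\in V$, and $I_i^\uparrow$. Let $\beta$ be its value.

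Every vertex assigned in round $i$ to a member of $I_i$ lies in $I_i^\uparrow$. Hence $c^i(I_i)\le\beta$, and so $\alpha(\underline G,c^i)\le\gamma\beta$.

Let $Z$ be an optimal solution. There is no $(+,+)$-edge within $Z$ and no $(+,-)$-edge within $W_i$. Thus $Z\cap W_i$ is stable in $\underline G$, which gives $c^i(Z)\le\gamma\beta$. The solutions $\{v\}^\uparrow$ show that $w(V)/n\le\beta$. By Lemma 5.1,

$$
w(Z)\le\gamma\beta\ln n+\beta.
$$

The complemented literals contribute at most $\sum_vw_{\bar v}$ to the value of $Z$. This is the value of $\emptyset$, and so is at most $\beta$. The optimum is therefore at most $(2+\gamma\ln n)\beta$. ∎

To see where the logarithm enters, take the transitive closure of $v_1\to\dots\to v_n$ with $w_{v_i}=1$ for all $i$. In round $i$ we have $U_i=\{v_i,\dots,v_n\}$ and $W_i=\{v_i\}$. The vector $c^i$ puts weight $n-i+1$ on $v_i$, and $\lambda_i=1/(n-i+1)$, so the step lengths form a harmonic sum. We do not know whether a different reduction can achieve a constant loss.
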